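# Optimal Posterior Concentration in Precision Factor Analysis for Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision factor analysis writes a $d\times d$ precision matrix as $\Omega=\Lambda\Lambda^{\rm T}+\Delta$ and makes it sparse by shrinking the loadings $\Lambda$. Its theory assumes that the truth has sparse loadings. We determine the best rate the approach can deliver when only the truth itself is sparse. We consider precision matrices of degree at most $D$ with eigenvalues in $[1,\kappa]$, and all priors that give the loadings independent symmetric signs, with any number of factors. Put
$$\alpha=\frac{2}{\log(D-1)}\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
If $\alpha>1$, the usual rate $\sqrt{\log d/n}$ is attainable. If $\alpha<1$, the optimal rate in high dimensions is $n^{-\alpha/(1+2\alpha)+o(1)}$. The exponent thus jumps from $1/2$ to $1/3$ at an explicit condition number, and it tends to zero as $D$ or $\kappa$ grows. The lower bound covers Dirichlet–Laplace, horseshoe and spike-and-slab priors. We also find the exact exponent of the number of nonzero loadings needed to approximate a sparse precision matrix.

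**Key Words:** Factor models, Gaussian graphical models, Lower bounds, Phase transition, Posterior concentration, Shrinkage priors

## 1 Introduction

For data $y_1,\dots,y_n\overset{\rm iid}{\sim}{\rm N}_d(0,\Omega^{-1})$, the nonzero off-diagonal entries of $\Omega$ are the edges of the conditional dependence graph. Chandra, Müller and Sarkar (2021) proposed to learn a sparse $\Omega$ through the low-rank and diagonal (LRD) decomposition
$$\Omega=\Lambda\Lambda^{\rm T}+\Delta,\tag{1}$$
with a shrinkage prior on the $d\times q$ matrix $\Lambda$. Their premise is that sparse precision matrices have sparse decompositions, so that little is lost by moving the prior from $\Omega$ to $\Lambda$. In this article we find when the premise holds and what is lost when it fails.

**Existing Theory for Factor Models:** The concentration theorem of Chandra et al. (2021) assumes that the true loadings are sparse. So do the results for covariance matrices of Pati et al. (2014) and Ohn, Lin and Kim (2023). Lower bounds are known for particular shrinkage priors in the normal means problem (Bhattacharya et al., 2016), where a better prior removes the difficulty. We know of no earlier result that limits all shrinkage priors on loadings.

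**Existing Results on Sparse Factorizations:** The edge-by-edge construction of Chandra et al. (2021) uses columns with two nonzero entries. Such columns suffice exactly for matrices that are diagonally dominant after rescaling (Boman et al., 2005). The least achievable maximum column support is called the factor width. Obstructions to small width on graphs without short cycles go back to Charikar, Makarychev and Makarychev (2009). O'Donnell and Schramm (2019) gave constructions in the other direction, and Gulati, Nechita and Park (2026) proved width lower bounds with a truncated distance kernel, which we also use. Width alone does not answer the statistical question. A few dense columns are cheap, and under a continuous prior every column is dense.

**Our Key Contributions:** We determine

- (a) the condition number up to which every sparse precision matrix has a sparse LRD decomposition,
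- (b) the exact approximation exponent beyond that point,
- (c) a matching prior mass bound for arbitrary magnitudes of the loadings, and
- (d) the optimal posterior concentration exponent.

The main step is (c). It shows that an accurate decomposition must store a large amount of information in its signs.

**Outline of the Article:** Section 2 states the results and Section 3 discusses their scope. The proofs are in the supplementary materials.

## 2 Gaussian Precision Factor Models

Fix $D\ge3$ and $\kappa>1$. Let $\mathcal U$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[1,\kappa]$ and at most $D$ nonzero off-diagonal entries per row. Write
$$b=D-1,\qquad \beta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \alpha=\frac{2\log\beta}{\log b}.$$
Then $\alpha>1$ if and only if $\kappa<\kappa_D=\{(\sqrt b+1)/(\sqrt b-1)\}^2$. Limits are taken as $d\to\infty$. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle={\rm tr}(A^{\rm T}B)$.

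### 2.1 Prior Specification

In (1), $\Delta$ is any nonnegative diagonal matrix. The number of columns $q$ may be random, larger than $d$, or infinite.

We call a prior *sign symmetric* if, given $q$, $\Delta$ and the magnitudes $|\lambda_{u\ell}|$, the signs of the loadings are independent fair coins. We denote this conditional law by $\mathbb P_\pm$.

Every prior that makes the loadings conditionally independent centered normals is sign symmetric. Examples are the Dirichlet–Laplace prior used by Chandra et al. (2021), the horseshoe and the multiplicative gamma process. Spike-and-slab priors with independent symmetric slabs are covered as well. So are the corresponding priors on Cholesky factors, in any variable order, because flipping a whole column leaves $\Omega$ unchanged.

### 2.2 LRD Decomposition of Sparse Precision Matrices

**Proposition 1.** *(a) For $0<\tau<\alpha$ there are $\delta,C_1>0$ such that every $\Omega_0\in\mathcal U$ can be written*
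$$\Omega_0=\delta I+\sum_{i\ge0}B_i^2,\qquad \|B_i\|_2^2\le C_1b^{-i\tau},$$
*where $B_i$ is a polynomial in $\Omega_0$ of degree at most $i+C_1$.*

*(b) If $\alpha>1$, there are $\delta,C_1>0$ such that every $\Omega_0\in\mathcal U$ equals $\Lambda\Lambda^{\rm T}+\delta I$, with at most $C_1$ nonzero entries in each row and column of $\Lambda$.*

For the converse, call a symmetric matrix *$k$-locally positive* if its principal submatrices of order at most $k$ are positive semidefinite.

**Definition 1.** Let $0<\tau<1$ and $\theta=b^{-(1-\tau)/2}$. A sequence $\Omega_0\in\mathcal U$ is *$\tau$-hard* if there are constants $c,C>0$ and an induced subgraph $G$ of its graph, of girth at least $c\log d$, with the following property. For every integer $C\le k\le d^c$ and node set $T$, some $k$-locally positive $X$ satisfies:

- (H1) $X_{uv}=0$ unless $u$ and $v$ lie in $G-T$ at some distance $i\le C\log k$, and then $|X_{uv}|\le C\theta^i$.
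- (H2) $\langle X,\Omega_0\rangle\le-cd+C|T|$.

**Proposition 2.** *(a) If $\alpha<1$, some sequence in $\mathcal U$ is $\tau$-hard for every $\tau\in(\alpha,1)$.*

*(b) Let $\Omega_0=((\omega_{uv}))\in\mathcal U$. Suppose that, for a fixed $c>0$, a node set $V_0$ induces a graph of girth at least $c\log d$ and*
$$\sum_{u\ne v\in V_0}|\omega_{uv}|\ge\sum_{u\in V_0}\omega_{uu}+cd.$$
*Then $\Omega_0$ is $\tau$-hard for some $\tau<1$.*

Part (b) shows that hard matrices are common. A random regular graph has logarithmic girth after $o(d)$ nodes are removed. On such a graph, any member of $\mathcal U$ that violates diagonal dominance by a fixed average margin is hard.

**Proposition 3.** *Let $\Omega_0$ be $\tau$-hard and $\gamma>\tau$. There is $a_0>0$ such that, for every $a>0$, all large $d$, all $d^a\le s\le d^{a_0}$, and every choice of $q$, $\Delta$ and the magnitudes,*
$$\mathbb P_\pm\big(\|\Lambda\Lambda^{\rm T}+\Delta-\Omega_0\|_*\le d\,s^{-\gamma}\big)\le e^{-ds}.$$

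**Corollary 1.** *Let $0<\tau<\alpha<\gamma<1$. Every $\Omega_0\in\mathcal U$ is within $Cs^{-\tau}$ in spectral norm of a matrix (1) with at most $ds$ nonzero loadings. For some $\Omega_0\in\mathcal U$ and $s$ as in Proposition 3, every such matrix has $\|\Omega-\Omega_0\|_2\ge\|\Omega-\Omega_0\|_*/d>s^{-\gamma}$.*

The first claim follows by truncating the series in Proposition 1, since $B_i$ has $O(b^i)$ nonzero entries per row. The second follows because a given pattern of at most $ds$ signs has probability at least $2^{-ds}>e^{-ds}$.

### 2.3 Posterior Concentration

Let $K(\Omega)$ be the Kullback–Leibler (KL) divergence ${\rm KL}\{{\rm N}_d(0,\Omega_0^{-1})\,\|\,{\rm N}_d(0,\Omega^{-1})\}$. For matrices with eigenvalues in a fixed compact subset of $(0,\infty)$, it is comparable to $\|\Omega-\Omega_0\|_F^2$.

A sequence of priors $\Pi_d$, one for each dimension, *attains the exponent* $\rho\in(0,1/2)$ if, for every $a\in(0,1)$,
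$$\sup_{d^a\le n\le d}\ \sup_{\Omega_0\in\mathcal U}\ \mathbb E_{\Omega_0}\Pi_d\big\{K(\Omega)>d\,n^{-2\rho}\mid y_{1:n}\big\}\to0.$$
Let $\rho^*$ be the supremum of the exponents attained by sign symmetric priors.

**Theorem 1.** *The optimal exponent is*
$$\rho^*=\begin{cases}1/2,&\kappa<\kappa_D,\\[2pt] \alpha/(1+2\alpha),&\kappa>\kappa_D.\end{cases}$$
*If $\kappa<\kappa_D$, the posterior under some sign symmetric prior concentrates on $\{K(\Omega)\le Cd\log d/n\}$.*

The lower bound holds at each hard matrix separately, even if the prior is chosen with knowledge of that matrix.

**Theorem 2.** *Let $\Omega_0$ be $\tau$-hard and let $\Pi_d$ be sign symmetric.*

*(a) Let $\tau/(1+2\tau)<\rho<1/2$. For every sufficiently small $a>0$ there are sample sizes $n\in[d^{a(1-2\rho)},2d^a]$ along which*
$$\mathbb E_{\Omega_0}\Pi_d\{K(\Omega)\le d\,n^{-2\rho}\mid y_{1:n}\}\to0.$$

*(b) Let $\gamma>\tau$, let $a>0$ be sufficiently small, and let $n=\lceil d^a\rceil$. For large $d$ and any data with $\max_u n^{-1}\sum_iy_{iu}^2\le4$ for which the posterior is defined,*
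$$\Pi_d\big(\|\Omega-\Omega_0\|_*\le d\,n^{-\gamma}\mid y_{1:n}\big)\le e^{-nd}.$$

**Remark 1.** The loss comes from the parametrization. A uniform prior on a fine grid of sparse, well-conditioned $\Omega$ attains $K(\Omega)\le Cd\log d/n$ for every $\kappa$, by the last paragraph of the proof of Theorem 1. For comparison, take $D=10$. Then $\kappa_D=4$, and at $\kappa=100$ we have $\rho^*\approx0.13$.

**Remark 2.** Both parts of Theorem 2 give the same lower bounds on the spectral norm rate. Part (b) is deterministic, so it also covers priors tuned to $n$ or to the data.

## 3 Discussion

Shrinking the loadings costs nothing in rate when $\kappa<\kappa_D$. Beyond that point, it turns a problem with $O(d)$ parameters into one that behaves like nonparametric estimation at smoothness $\alpha$. No choice of tails, global scale or number of factors repairs this. To recover the usual rate, a prior must give up independent symmetric signs. The theorem of Chandra et al. (2021) is not contradicted, since it assumes sparse true loadings.

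Several questions remain. At $\kappa=\kappa_D$ our proof gives only $\rho^*\ge1/3$. The lower bounds require $d$ to be a sufficiently large power of $n$. They concern concentration of the posterior, and not its mean or the selected graph. Finally, the priors attaining $\rho^*$ depend on $(D,\kappa)$ and use $q>d$. We do not know whether a standard shrinkage prior attains it.

# Supplementary Materials

## S.1 Proofs of the Posterior Results

**Notation:** The constants $c,C>0$ may change between lines. They do not depend on $d$, $n$, $s$ or the magnitudes. Let $\Sigma_0=\Omega_0^{-1}\preceq I$, $S=n^{-1}\sum_iy_iy_i^{\rm T}$ and $W=S-\Sigma_0$. The likelihood ratio against $\Omega_0$ satisfies
$$\log{\rm LR}(\Omega)=-nK(\Omega)-\tfrac n2\langle W,\Omega-\Omega_0\rangle.\tag{S.1}$$
We have $2K(\Omega)=\sum_i(t_i-1-\log t_i)$, where the $t_i$ are the eigenvalues of $\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}$. Separating those above $2$ gives
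$$\Omega-\Omega_0=E_1+F,\quad F\succeq0,\quad \|E_1\|_F^2+{\rm tr}F\le CK(\Omega),\quad \|F\|_2\le\kappa\|\Omega\|_2.\tag{S.2}$$
In particular, $K(\Omega)\le d\epsilon^2$ with $\epsilon\le1$ implies $\|\Omega-\Omega_0\|_*\le Cd\epsilon$.

The first lemma is a standard device for posterior lower bounds; see Castillo (2008).

**Lemma 1.** *Suppose $\Pi(\mathcal B')>0$, $\Pi(\mathcal B)\le e^{-t}\Pi(\mathcal B')$ with $t>0$, and $nK\le r$ on $\mathcal B'$. Then $\mathbb E\,\Pi(\mathcal B\mid y_{1:n})\le e^{-t/2}+2(r+1)/t$.*

*Proof.* Let $Z$ be the prior average of ${\rm LR}$ over $\mathcal B'$. Then $\mathbb EZ=1$, and $\mathbb E\log Z\ge-r$ by Jensen's inequality. Hence $\mathbb E(\log Z)_-\le r+1$, and $Z<e^{-t/2}$ has probability at most $2(r+1)/t$. On the complement, the posterior mass is at most $e^{t/2}\int_{\mathcal B}{\rm LR}\,d\Pi/\Pi(\mathcal B')$, whose mean is at most $e^{-t/2}$. ∎

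**Lemma 2.** *For fixed magnitudes and $\Delta$, we have $\mathbb E_\pm\det\Omega\ge e^{-d}\sup_\pm\det\Omega$.*

*Proof.* Append the columns of $\Delta^{1/2}$ to $\Lambda$. By the Cauchy–Binet formula, it suffices to treat a square $\Lambda$. Then $\mathbb E_\pm(\det\Lambda)^2$ is the permanent of $M=((\lambda_{u\ell}^2))$. Gurvits (2008) proved that every nonnegative square $M$ satisfies
$${\rm per}\,M\ge\frac{d!}{d^d}\,\inf_{z>0}\frac{\prod_u(Mz)_u}{\prod_\ell z_\ell}.$$
Hadamard's inequality for $\Lambda\,{\rm diag}(z)\Lambda^{\rm T}$ shows that the infimum is at least $(\det\Lambda)^2$, whatever the signs. ∎

**Proof of Theorem 2.** (a) Choose $\gamma>\tau$ and $\omega$ with $1-2\rho<\omega<\rho/\gamma$. Put $N=d^a$, $s=N^\omega$ and $n_i=2^i\lceil N^{1-2\rho}\rceil$. Let $J$ be the first index with $n_J\ge N$, and set
$$\mathcal B_i=\{K\le dn_i^{-2\rho}\},\qquad 0\le i\le J.$$
We may assume $\Pi_d(\mathcal B_J)>0$, since otherwise $n=n_J$ works. Let $\mathcal M$ be the event that the magnitudes and $\Delta$ admit some signs placing $\Omega$ in $\mathcal B_J$. By (S.2) and Proposition 3,
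$$\Pi_d(\mathcal B_J)\le e^{-ds}\,\Pi_d(\mathcal M).$$

On $\mathcal M$, the trace of $\Omega$, which does not depend on the signs, is at most $Cd$. Thus $\det\Omega\le C^d$ for all signs, while $\det\Omega\ge e^{-Cd}$ for some signs. By Lemma 2, the event $\det\Omega\ge e^{-Cd}$ has $\mathbb P_\pm$-probability at least $e^{-Cd}$, for larger constants. On that event $K\le C_*d$. Setting $\mathcal B_{-1}=\{K\le C_*d\}$, we obtain
$$\Pi_d(\mathcal B_{-1})\ge e^{-Cd}\,\Pi_d(\mathcal M).$$

The $J+1$ ratios $\Pi_d(\mathcal B_i)/\Pi_d(\mathcal B_{i-1})$ therefore have product at most $e^{Cd-ds}$. One of them is at most $\exp(-cds/\log N)$. For that $i$, we have $n_iK\le CdN^{1-2\rho}=o(ds/\log N)$ on $\mathcal B_{i-1}$. Lemma 1 with $n=n_i$ proves the claim.

(b) Condition on magnitudes for which the event is nonempty, so that ${\rm tr}\,\Omega\le Cd$. The likelihood is proportional to $\mathcal L=(\det\Omega)^{n/2}e^{-n\langle S,\Omega\rangle/2}$. Flipping the rows of $\Lambda$ at random preserves $\det\Omega$ and gives $\langle S,\Omega\rangle$ the mean $\sum_uS_{uu}\Omega_{uu}\le Cd$. Jensen's inequality and Lemma 2 give
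$$\mathbb E_\pm\mathcal L\ge e^{-Cnd}(\mathbb E_\pm\det\Omega)^{n/2}\ge e^{-C'nd}\sup\nolimits_\pm\mathcal L.$$
So the conditional posterior of the signs has density at most $e^{C'nd}$ with respect to $\mathbb P_\pm$. Now apply Proposition 3 with an exponent $\gamma'\in(\tau,\gamma)$ and $s=n^{\gamma/\gamma'}$. ∎

**Proof of Theorem 1.** For $\alpha<1$, Proposition 2(a) and Theorem 2(a) give $\rho^*\le\alpha/(1+2\alpha)$. It remains to construct priors.

*The prior for $\alpha\le1$.* Fix $0<\tau<\alpha$ with $\tau\ne1/2$, and take $\delta,C_1$ from Proposition 1(a). Set $\Delta=\delta I$ and draw $\Lambda$ as follows.

1. Draw $j\ge0$ with probability proportional to $\exp(-db^j\log d)$.
2. Draw a uniform graph of maximum degree at most $D$.
3. Draw $\Lambda=[B_0,\dots,B_j]$ uniformly with entries in $d^{-2}\mathbb Z$, subject to two constraints on each $d\times d$ block $B_i$. It vanishes on pairs at distance above $i+C_1$, and its rows and columns have squared norm at most $C_1b^{-i\tau}$.

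This prior is sign symmetric, and level $j$ has at most $\exp(Cdb^j\log d)$ points.

Let $s=n^{1/(1+2\tau)}$ and $\epsilon=s^{-\tau}$, so that $n\epsilon^2=s$. Truncate the series of Proposition 1 at $b^j\le s<b^{j+1}$, and round the entries toward zero. This gives a point $\Omega_1$ with $K(\Omega_1)\le Cd\epsilon^2$ and prior mass at least $e^{-Cds\log d}$. By Lemma 1, we may discard the levels with $b^j>s\log d$.

We claim that, with probability tending to one, all remaining points satisfy
$$|\langle W,\Omega-\Omega_0\rangle|\le K(\Omega)+d\epsilon^2\log^Cd.\tag{S.3}$$
Given this, (S.1) and comparison with $\Omega_1$ show that the posterior concentrates on $\{K\le d\epsilon^2\log^{C'}d\}$. Letting $\tau\uparrow\alpha$ yields $\rho^*\ge\alpha/(1+2\alpha)$.

To prove (S.3), recall the standard consequence of chi-square tail bounds and a net argument. With probability tending to one, for all $k\le n/\log d$ and all $k$-sparse $z$,
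$$|z^{\rm T}Wz|\le C\|z\|^2\sqrt{k\log d/n}.\tag{S.4}$$

*The case $\tau<1/2$.* Apply (S.4) to each column of $\Lambda$, and entrywise to $\Omega_0-\Delta$. The left side of (S.3) is at most
$$Cd\sqrt{\log d/n}\sum_{b^i\le s\log d}b^{i(1/2-\tau)}\le d\epsilon^2\log^Cd.$$

*The case $\tau>1/2$.* For each graph in step 2, all remaining matrices $\Omega-\Omega_0$ are supported on one symmetric pattern $P$, with at most $k=C(s\log d)^2\le n^{1-c}$ entries per row. Also $\|\Omega\|_2\le Cs\log d$, by bounding the absolute row and column sums of the blocks. Let $W_P$ be $W$ with the entries outside $P$ set to zero. For any fixed such pattern, Levina and Vershynin (2012) proved
$$\mathbb E\|W_P\|_2\le C\log^3(2d)\big(\sqrt{k/n}+k/n\big).\tag{S.5}$$

Let $\mathcal R$ be the event that all principal submatrices of $S$ of order at most $k$ have norm at most $2$. Its probability tends to one by (S.4). For data matrices $Y,Y'\in\mathcal R$, write $n(S-S')=(Y-Y')Y^{\rm T}+Y'(Y-Y')^{\rm T}$. Bounding the first term by rows and the second by columns gives
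$$\|W_P-W_P'\|_F\le 3n^{-1/2}\|Y-Y'\|_F.$$

We use Gaussian isoperimetry in the following form. If $f$ is $\lambda$-Lipschitz on $\mathcal R$ and $\Pr(\mathcal R,\,f\le f_0)\ge1/2$, then $\Pr(\mathcal R,\,f>f_0+\lambda\sqrt{2t})\le e^{-t}$. We apply it to two functions.

- Let $f_1$ be the Frobenius distance from $W_P$ to the spectral norm ball of radius $1/\log d$. By (S.5), we can take $f_0=0$. A union bound over the graphs gives $f_1\le C\sqrt{d\log d/n}$.
- Let $f_2=|\langle W_P,E_1\rangle|$, with $E_1$ from (S.2). By Chebyshev's inequality, we can take $f_0=3\|E_1\|_F/\sqrt n$. A union bound over the remaining points gives $f_2\le C\|E_1\|_F\sqrt d\,\epsilon\log d$.

Since $\|F\|_F^2\le CK(\Omega)s\log d$, we conclude that
$$|\langle W,\Omega-\Omega_0\rangle|\le f_2+\frac{{\rm tr}F}{\log d}+f_1\|F\|_F\le C\sqrt{K(\Omega)d}\;\epsilon\log d+\frac{CK(\Omega)}{\log d}.$$
This implies (S.3).

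*The prior for $\alpha>1$.* Take $\Delta=\delta I$ and $q=\lceil C_1d\rceil$. Draw $\Lambda$ uniformly among the matrices allowed in Proposition 1(b) with entries in $d^{-2}\mathbb Z\cap[-\sqrt\kappa,\sqrt\kappa]$. There are at most $e^{Cd\log d}$ points, and one of them has $K\le C/d$. Every resulting $\Omega$ has bounded row sparsity and eigenvalues in $[\delta,C]$. The argument for $f_2$, applied to $\Omega-\Omega_0$ on its own support, gives $|\langle W,\Omega-\Omega_0\rangle|\le K(\Omega)+Cd\log d/n$ at all points. By (S.1), the posterior concentrates on $\{K\le C'd\log d/n\}$. ∎

## S.2 Proofs of the Decomposition Results

**Proof of Proposition 1.** (a) Write $\Omega_0=\frac{\kappa-1}2(x_0I-Z)$, where $\|Z\|_2\le1$ and $x_0=(\beta+\beta^{-1})/2$. Choose $b^{\tau/2}<\beta_0<\beta_1<\beta$. Let $U_i$ be the Chebyshev polynomials of the second kind, and put
$$v_i=\beta_0^{-i}U_i,\qquad g_i=v_{i+1}-v_{i-1},\qquad R_i=v_{i+1}^2-v_i^2.$$
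The identity $U_i^2-U_{i+1}U_{i-1}=1$ gives $g_i^2=R_i-R_{i-1}+2\beta_0^{-2i}$. On $[-1,1]$ we have $|v_i|\le(i+1)\beta_0^{-i}$. Telescoping on this interval yields
$$x_0-x=Q_j(x)+\sum_{i>j}g_i(x)^2,\qquad Q_j=x_0-x+R_j-2\sum_{i>j}\beta_0^{-2i}.\tag{S.6}$$

We show that $\inf_{\mathbb R}Q_j>0$ for large $j$. For $|x|=(z+z^{-1})/2$ with $z\ge1$, we have $|U_j(x)|=\sum_{t=0}^jz^{j-2t}$. Hence $R_j\ge(z^2/\beta_0^2-1)v_j^2$. There are three ranges.

- For $z\ge\beta_0$, this bound is nonnegative.
- For $\sqrt{\beta_0}\le z\le\beta_0$, it is at least $-C/j$, because $|v_j|\le C(z/\beta_0)^j$.
- For $z\le\sqrt{\beta_0}$, and on $[-1,1]$, we have $v_j\to0$ uniformly.

So $\inf R_j\ge-o(1)$. This settles $x\le(\beta_1+\beta_1^{-1})/2<x_0$. For larger $x$, we have $R_j(x)\ge c(z/\beta_0)^{2j}\ge x$ once $j$ is large.

Fix such a $j$. Then $Q_j$ is a positive constant plus a sum of two squares of real polynomials. Substituting $Z$ in (S.6) and renumbering proves (a).

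(b) Apply (a) with $1<\tau<\alpha$. The absolute row sums of $B_i^2$ are at most $Cb^i\|B_i\|_2^2\le Cb^{i(1-\tau)}$. Fix $j$ so that those of $R=\sum_{i>j}B_i^2$ are at most $\delta/2$. The matrix $R=\Omega_0-\delta I-\sum_{i\le j}B_i^2$ has bounded row sparsity, and $R+\delta I/2$ is diagonally dominant. It is therefore a nonnegative diagonal matrix plus terms $|R_{uv}|(e_u\pm e_v)(e_u\pm e_v)^{\rm T}$. This proves (b), with $\delta/2$ in place of $\delta$. ∎

For a graph with signed edges, let $A_i(u,v)$ be the sum, over nonbacktracking walks of length $i$ from $u$ to $v$, of the product of the edge signs. Thus $A_0=I$, and $A_1=A$ is the signed adjacency matrix.

**Lemma 3.** *Fix $\theta\in(0,1)$, $\mu\in(0,1]$ and $c_0>0$. Let $L_0$ be the least integer with $\theta^{L_0}\le\mu(1-\theta)/(3k)$. There is $c>0$ such that, for large $d$, $2\le k\le d^c$, and any signed graph of girth at least $c_0\log d$, the matrix $X_0=\mu I+\sum_{i\le L_0}\theta^iA_i$ is $k$-locally positive.*

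*Proof.* Let $h=\lfloor c_0(\log d)/3\rfloor$. Two nodes are joined by at most one nonbacktracking walk of length at most $h$. Choose $c$ so small that $L_0\le h$ and $k^2L_0\theta^h\le\mu(1-\theta)/(3k)$.

Given at most $k$ nodes, let $J$ be the subgraph formed by them and all paths of length at most $L_0$ between them. It has $N\le k^2L_0$ nodes. A nonbacktracking walk of length $i$ in $J$ with given endpoints is determined by its positions at multiples of $h$. So there are at most $N^{\lfloor i/h\rfloor}$ such walks, and $Y(t)=\sum_it^iA_i^J$ converges absolutely for $0\le t\le\theta$.

With $D_J$ the degree matrix, the usual recursion for nonbacktracking walks gives
$$\{I-tA^J+t^2(D_J-I)\}\,Y(t)=(1-t^2)I.$$
Thus $Y(t)$ is nonsingular on $[0,\theta]$. Since $Y(0)=I$, it follows that $Y(\theta)\succ0$. On the given nodes, $Y(\theta)$ and $X_0-\mu I$ differ entrywise by at most
$$\sum_{i>L_0}\theta^iN^{\lfloor i/h\rfloor}\le\frac{\theta^{L_0}+2N\theta^h}{1-\theta}\le\frac\mu k.$$
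The difference has spectral norm at most $\mu$. ∎

**Proof of Proposition 2.** (b) Give each edge the sign of $-\omega_{uv}$. Take $X=X_0$ on $G-T$, extended by zero. Condition (H1) is clear. Moreover,
$$\langle X,\Omega_0\rangle\le(1+\mu)\sum_{u\in V_0}\omega_{uu}-\theta\sum_{u\ne v\in V_0}|\omega_{uv}|+C|T|.$$
This gives (H2) when $\mu$ and $1-\theta$ are small.

(a) There are $D$-regular graphs on at most $d/2$ nodes with girth at least $c\log d$ (Erdős and Sachs, 1963). Disjoint copies of a bipartite double cover give a bipartite graph $G$ of such girth on $d'\in[d/2,d]$ nodes. Every $D$-regular bipartite graph has a signing with $\|A\|_2\le2\sqrt b$ (Marcus, Spielman and Srivastava, 2015). Leave the other nodes isolated and set
$$\Omega_0=\frac{\kappa-1}{4\sqrt b}(\lambda I-A)\in\mathcal U,\qquad \lambda=\sqrt b\,(\beta+\beta^{-1}).$$
For $\tau\in(\alpha,1)$, we have $\lambda_\theta:=b\theta+\theta^{-1}>\lambda>2\sqrt b$.

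For a constant $j$ to be chosen, let $X=A^jX_0A^j$. All three factors are computed in $G-T$, and $X_0$ is taken from Lemma 3 with $\mu=1$ and $kD^j$ in place of $k$. Then $X$ is $k$-locally positive and satisfies (H1). The entry $(X\Omega_0)_{uu}$ is bounded, and it is affected by $T$ only when $u$ is within bounded distance of $T$. So it suffices to prove (H2) for $T=\emptyset$.

Write $A_i=P_i(A)$ for polynomials $P_i$. Put $N_0=1$ and $N_i=Db^{i-1}$ for $i\ge1$. Expand $f(x)=x^{2j}(\lambda-x)=\sum_if_iP_i(x)$. Because the girth and $k$ are large,
$$\langle X,\lambda I-A\rangle/d'=f_0+\sum_if_iN_i\theta^i.$$
Let $\zeta=1/(b\theta)$ and $\phi_i=P_i(\lambda_\theta)/N_i$. The sequences $\theta^i$, $\zeta^i$ and $\phi_i$ all start at $1$ and solve $bx_{i+1}=\lambda_\theta x_i-x_{i-1}$. Since $\zeta<\theta<\lambda_\theta/D=\phi_1$, we have $\theta^i=w\phi_i+(1-w)\zeta^i$ for a fixed $w\in(0,1)$.

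The sum $\sum_if_i^2N_i$ is the squared norm of a row of $f(A)$, so it is at most $C(4b)^{2j}$. Also $\sum_iN_i\zeta^{2i}<\infty$. The Cauchy–Schwarz inequality gives
$$\langle X,\lambda I-A\rangle/d'\le-w(\lambda_\theta-\lambda)\lambda_\theta^{2j}+C(4b)^j,$$
with $C$ independent of $j$. This is negative for large $j$. ∎

## S.3 Proof of the Prior Mass Bound

The idea is to delete $o(d)$ nodes so that the informative signs in each column fall into small local groups. The remaining signs cannot bias enough entries of $\Omega$ to overcome (H2).

We repeatedly use the chain rule for KL divergence and two elementary bounds. Sign distributions with means $m,m'$ have divergence at least $(m-m')^2/2$. If $m'=0$, the divergence is at most $m^2$.

**Lemma 4.** *Let the law of $\sigma\in\{\pm1\}^d$ have divergence $H$ from the uniform law. Let $\lambda_u=a_u\sigma_u$ for fixed $a_u\ge0$, and let $Y$ be symmetric with $|Y_{uv}|\le C_0$. Then*
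$$\mathbb E\lambda^{\rm T}Y\lambda\le C_0\|a\|^2(2+4H).$$
*If $Y$ is also $k$-locally positive with $k\ge2$, then $\mathbb E\lambda^{\rm T}Y\lambda\ge-C_0\|a\|^2(2+4H)/(k-1)$.*

*Proof.* Let $m_u=\mathbb E(\sigma_u\mid\sigma_1,\dots,\sigma_{u-1})$, so that $\sum_u\mathbb Em_u^2\le2H$. The differences $\sigma_u-m_u$ are orthogonal in $L^2$ and have norm at most one. Normalize the nonzero ones and extend them to an orthonormal basis. Let row $u$ of $B$ list the coordinates of $\sigma_u$.

Then $\mathbb E\sigma\sigma^{\rm T}=BB^{\rm T}$ and $B=B'+B''$. Here $B'$ has at most one nonzero entry in each row and column, of size at most one, and $\|B''\|_F^2\le2H$. So the matrix of absolute values of $B$ has spectral norm at most $1+\sqrt{2H}$. The columns $z_t$ of ${\rm diag}(a)B$ therefore satisfy
$$\mathbb E\lambda\lambda^{\rm T}=\sum_tz_tz_t^{\rm T},\qquad\sum_t\|z_t\|_1^2\le\|a\|^2(2+4H).$$
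This proves the first claim.

For the second, we use Maurey's sampling argument. Let $\hat z$ be the average of $k$ independent vectors, each equal to $\|z\|_1{\rm sgn}(z_u)e_u$ with probability $|z_u|/\|z\|_1$. Then
$$0\le\mathbb E\hat z^{\rm T}Y\hat z\le(1-1/k)z^{\rm T}Yz+C_0\|z\|_1^2/k.$$
Apply this to each $z_t$. ∎

**Lemma 5.** *Let $p,L\ge1$ be integers. Let $G$ have at most $d$ nodes, girth above $5pL$, and at most $V$ nodes in each ball of radius $L$. Let $M(T)$ be the set of ordered pairs at distance at most $L$ in $G-T$.*

*(a) For every symmetric $E$ and integer $N\ge1$, some $T$ with $|T|\le N$ satisfies*
$$\sum_{(u,v)\in M(T)}E_{uv}^2\le B^2/N,\qquad B=(L+1)\,d^{1/(2p)}\|E\|_*^{1-1/p}\|E\|_F^{1/p}.$$

*(b) For $R\ge1$ and node weights $x\ge0$ with $\|x\|_1\le t$, some $T$ with $|T|\le2p(tV)^{1/p}\|x\|_1/R$ satisfies $\sum_{v:(u,v)\in M(T)}x_v\le R$ for all $u$.*

*Proof.* (a) Each pair in $M(\emptyset)$ is joined by a unique path of length at most $L$. Let $Z$ be $E$ restricted to $M(T)$. Let $\psi^2$ be the maximum over nodes $w$ of the sum of $Z_{uv}^2$ over paths through $w$.

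The ball of radius $pL$ around a node $o$ is a tree, which we root at $o$. Following the idea of Haagerup (1979), group its paths by their node $w$ nearest the root. For a vector $z$ on the ball, let $z^w$ be its restriction to $w$ and its descendants within $L$ generations. Then
$$|z^{\rm T}Zz|\le\psi\sum_w\|z^w\|^2\le(L+1)\psi\|z\|^2.$$
Since $Z^pe_o$ depends only on this ball, ${\rm tr}Z^{2p}\le d\{(L+1)\psi\}^{2p}$. Hölder's inequality for Schatten norms gives $\|Z\|_F^2=\langle E,Z\rangle\le B\psi$.

Deleting a maximizing node thus lowers $\mu=\|Z\|_F^2$ by at least $\mu^2/B^2$. This raises $1/\mu$ by at least $1/B^2$. Start from $T=\emptyset$ and repeat $N$ times.

(b) We use the sparse cover theorem of Awerbuch and Peleg (1990). Given $N$ balls of radius $L$, there are connected clusters of radius at most $(2p-1)L$ such that each ball lies in a cluster and each node lies in at most $2pN^{1/p}$ clusters.

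Apply it to the balls of weight above $R$, of which there are at most $tV$. Each cluster induces a tree. Root it, and repeatedly delete a lowest node whose remaining subtree has weight above $R$. In a cluster of weight $w$, at most $w/R$ deletions leave only components of weight at most $R$. Let $T$ be the union of the deleted nodes. ∎

**Proof of Proposition 3.** We may take $q$ finite. Indeed, discarding a tail of columns with arbitrarily small total squared norm is absorbed by slightly decreasing $\gamma$. Put $\epsilon=s^{-\gamma}$, and suppose that the event $\mathcal E$ in the statement has probability above $e^{-ds}$.

Fix $0<\eta<(\gamma-\tau)/3$ and let $k=\lceil s^2\rceil$. Let $G$ and $L=\lceil C\log k\rceil$ be as in Definition 1, and set
$$V=3b^L,\qquad t=s^2V,\qquad R=s^{1+2\eta}.$$
These are bounded by fixed powers of $s$. Choose fixed integers $r_0,p$ such that
$$V\le s^{r_0},\qquad (tV)^{1/p}\le s^{\eta/2},\qquad (\sqrt s/\epsilon)^{1/p}\le s^{\eta/2}.$$
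Finally, choose $a_0$ so small that $s^{r_0}\le d$ and that Definition 1 and Lemma 5 apply. Since $s\ge d^a$, every power of $\log d$ is $s^{o(1)}$.

*Step 1: Removing large rows and columns.* Let $\Lambda_2$ consist of the $q_2$ columns with squared norm above $2\kappa$. On $\mathcal E$, we have $\Lambda_2\Lambda_2^{\rm T}\preceq\kappa I+(\Omega-\Omega_0)_+$. Taking the trace over the column space of $\Lambda_2$ gives $\|\Lambda_2\|_F^2\le\kappa q_2+d\epsilon$. Hence $\|\Lambda_2\|_F^2\le2d\epsilon$. Similarly, at most $d\epsilon$ rows have $\Omega_{uu}>2\kappa$. Neither selection depends on the signs.

Let $Q$ be the coordinate projection onto the other rows. Let $\Lambda_1$ be $Q\Lambda$ with the large columns set to zero, and put
$$E=\Lambda_1\Lambda_1^{\rm T}+Q(\Delta-\Omega_0)Q.$$
Then $\|E\|_*\le3d\epsilon$ on $\mathcal E$. The rows and columns of $\Lambda_1$ have squared norm at most $2\kappa$.

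*Step 2: Controlling the Frobenius error.* In terms of the columns $\lambda_\ell$ of $\Lambda_1$,
$$\|\Lambda_1\Lambda_1^{\rm T}\|_F^2=\sum_\ell\|\lambda_\ell\|^4+2\sum_\ell\lambda_\ell^{\rm T}\Big(\sum_{\ell'<\ell}\lambda_{\ell'}\lambda_{\ell'}^{\rm T}\Big)\lambda_\ell.$$
The inner matrices have entries bounded by $2\kappa$. Under the uniform law on $\mathcal E$, apply Lemma 4 to each column given the earlier ones. The conditional divergences have expected sum at most $ds$. So $\|E\|_F^2\le Cds$ on at least half of $\mathcal E$.

For each such sign pattern, Lemma 5(a) gives a set $T_*$ with
$$|T_*|\le\lceil ds^{-\eta}\rceil,\qquad\sum_{M(T_*)}E_{uv}^2\le d\epsilon^2s^{3\eta}.\tag{S.7}$$
There are at most $2^d$ node sets. Hence one fixed $T_*$ works on a set $\mathcal E_0\subseteq\mathcal E$ of probability at least $e^{-2ds}$.

*Step 3: Separating the informative signs.* The nodes we next wish to delete depend on the signs, and fixing them changes the law of the signs. We therefore iterate, at a rapidly decreasing cost in divergence.

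Order the entries column by column. Let $\mathcal E_{-1}$ be the set of all sign patterns, and put $H_r=2ds^{1-r}$. We construct $\mathcal E_0\supseteq\dots\supseteq\mathcal E_{r_0}$ with $|\mathcal E_r|\ge e^{-H_r}|\mathcal E_{r-1}|$.

Suppose $\mathcal E_r$ is given. Let $m^{(r)}_{u\ell}$ be the conditional mean of the sign $\sigma_{u\ell}$, given the earlier signs, under the uniform law on $\mathcal E_r$. Put $\delta^{(r)}=m^{(r)}-m^{(r-1)}$, where $m^{(-1)}=0$. By the chain rule, $\|\delta^{(r)}\|_F^2$ has mean at most $2H_r$ on $\mathcal E_r$. For $r<r_0$, define
$$I^{(r)}_{u\ell}=\mathbf 1\Big\{\sum_{v\le u}(\delta^{(r)}_{v\ell})^2\le t\Big\},\qquad x^{(r)}_{u\ell}=I^{(r)}_{u\ell}(\delta^{(r)}_{u\ell})^2.$$
Each column of $x^{(r)}$ has sum at most $t$.

At least half of $\mathcal E_r$ has $\|\delta^{(r)}\|_F^2\le4H_r$. For each such pattern, apply Lemma 5(b) to every column of $x^{(r)}$, and let $T_r$ be the union of the resulting sets. Then $|T_r|\le4H_rs^{-1-\eta}$. Keep the patterns with the most frequent $T_r$ as $\mathcal E_{r+1}$. This set is large enough, because
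$$\log2+4H_rs^{-1-\eta}\log(d+1)\le H_{r+1}.$$

Let $T$ be the union of $T_*$, the sets $T_r$ and the large rows. It is a fixed set of size $o(d)$. Write $M=M(T)$. From now on, $\mathbb E$ refers to the uniform law on $\mathcal E_{r_0}$. Its divergence from $\mathbb P_\pm$ is at most $4ds$.

Replace $\sigma_{u\ell}$ by a fresh fair sign whenever some $I^{(r)}_{u\ell}$ vanishes, and call the result $\sigma'$. The indicators depend only on earlier signs. So, given all earlier original and fresh signs, $\sigma'_{u\ell}$ has mean
$$m_{u\ell}=m^{(r_0)}_{u\ell}\prod_{r<r_0}I^{(r)}_{u\ell}.$$
We have $|m_{u\ell}|\le1$, $\mathbb E\|m\|_F^2\le8ds$, and
$$m_{v\ell}^2\le(r_0+1)\Big\{\sum_{r<r_0}x^{(r)}_{v\ell}+(\delta^{(r_0)}_{v\ell})^2\Big\}.$$
By the choice of the sets $T_r$,
$$\mathbb E\sum_\ell\sum_{(u,v)\in M}m_{u\ell}^2m_{v\ell}^2\le C(Rds+VH_{r_0})\le C'Rds.\tag{S.8}$$

At most $\sum_r4H_r/t\le Cds/t$ columns are altered. Let $\Gamma$ be the resulting change in $\Lambda_1\Lambda_1^{\rm T}$. Each altered column contributes at most $4\kappa V$ to $\sum_M|\Gamma_{uv}|$. Thus
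$$\sum_M|\Gamma_{uv}|\le Cd/s.\tag{S.9}$$

*Step 4: Bounding the bias of the entries.* For $u\ne v$, let $h_{uv}$ be the divergence of the law of $(\sigma'_{u\ell}\sigma'_{v\ell})_{\ell\le q}$ from the uniform law. Let $\mathbb E_\ell$ condition on all original and fresh signs in the columns before $\ell$. The chain rule and Jensen's inequality give
$$h_{uv}\le\sum_\ell\mathbb E\big(\mathbb E_\ell\,\sigma'_{u\ell}\sigma'_{v\ell}\big)^2.$$
For $u<v$,
$$\mathbb E_\ell\,\sigma'_{u\ell}\sigma'_{v\ell}=\mathbb E_\ell(\sigma'_{u\ell}-m_{u\ell})m_{v\ell}+\mathbb E_\ell\,m_{u\ell}m_{v\ell}.$$
By Bessel's inequality, the squares of the first term sum over $u$ to at most $\mathbb E_\ell m_{v\ell}^2$. The second term is controlled by (S.8). Therefore
$$\sum_{(u,v)\in M,\ u\ne v}h_{uv}\le Cds^{2+2\eta}.\tag{S.10}$$

Take $(u,v)\in M$ at distance at least two, so that $(\Omega_0)_{uv}=0$. Then $Y=E_{uv}+\Gamma_{uv}$ is a linear combination of the products $\sigma'_{u\ell}\sigma'_{v\ell}$ with fixed coefficients. Its law thus has divergence at most $h_{uv}$ from a symmetric law. By the chain rule, $\pi=\mathbb E({\rm sgn}\,Y\mid|Y|)$ satisfies $\mathbb E\pi^2\le2h_{uv}$. Since $\mathbb EY=\mathbb E(\pi|Y|)$ and $|\pi|\le1$,
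$$|\mathbb EE_{uv}|\le\big(2h_{uv}\,\mathbb EE_{uv}^2\big)^{1/2}+2\,\mathbb E|\Gamma_{uv}|.\tag{S.11}$$

Let $M_i\subseteq M$ be the pairs at distance $i$, so that $|M_i|\le Cdb^i$. When $b^{i/2}\le s$, apply the Cauchy–Schwarz inequality directly to (S.7). Otherwise, apply it to (S.11), using (S.7), (S.9) and (S.10). In both cases,
$$\sum_{M_i}|\mathbb EE_{uv}|\le Cd\epsilon s^{3\eta}\min(b^{i/2},s)+Cd/s.\tag{S.12}$$

*Step 5: The contradiction.* Take $X$ from Definition 1 for this $k$ and $T$. Since $\theta=b^{-(1-\tau)/2}$ with $0<\tau<1$, we have $\sum_i\theta^i\min(b^{i/2},s)\le Cs^\tau$. By (H1) and (S.12),
$$\mathbb E\langle X,E\rangle\le Cds^{\tau+3\eta-\gamma}+Cd/s=o(d).$$
On the other hand, Lemma 4 and the chain rule give $\mathbb E\langle X,\Lambda_1\Lambda_1^{\rm T}\rangle\ge-Cds/(k-1)=-o(d)$. Also $QXQ=X$ and $\langle X,\Delta\rangle\ge0$. By (H2),
$$\mathbb E\langle X,E\rangle\ge cd-C|T|-o(d)=cd-o(d).$$
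The two bounds are incompatible for large $d$. ∎
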